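\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Caching With Small Buffers: A Short Proof by Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fan and Letaief showed that a caching system with $N$ files, $K\ge N$ users and caches of size $M\le 1/K$ has optimal peak rate $N(1-M)$. We give a shorter, self-contained proof of their theorem. When every file is requested, the server sends the whole library with one mask applied to each file. Whatever the masks are, each user finds the one it needs from a single parity check. The server may therefore choose masks that turn one block of each file into zero, and omit those blocks. This replaces the analysis of two delivery stages and the memory sharing in the earlier proofs. At $M=1/K$ the resulting code is a known one; the contribution is the argument.
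\end{abstract}

\section{Introduction}
A cache lets a user store data before it knows which file it will want. In the model of Maddah-Ali and Niesen \cite{MN}, the caches are filled in a placement phase, and all requests are later answered by one broadcast in a delivery phase. The problem is to make the longest broadcast as short as possible. For two files and two users, it was observed in \cite{MN} that a small cache is best used to hold a sum of pieces of different files. Chen, Fan and Letaief \cite{CFL} extended this placement to $N$ files and $K\ge N$ users, and found the optimal peak rate for every cache size $M\le 1/K$.

For $K>N$, the proof in \cite{CFL} cuts each file into $NK$ pieces and delivers them in two stages. The point $M=1/K$ was later recovered within larger families of schemes by Tian and Chen \cite{TC}, who use rank-metric and MDS codes, and by G\'omez-Vilardeb\'o \cite{GV}, who needs only $K$ pieces per file at this point. Rajput and Rajan \cite[Sec.~III-A]{RR} give a compact statement of the $K$-piece scheme. That scheme, verified as in \cite{GV}, gives the simplest earlier proof known to us. It still has two stages: each user first extracts one piece from its cache, and users with the same request are then made to share the extracted pieces.

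In this note we prove the theorem without tracking which user has obtained which piece. We keep the placement, and ask instead how the server may alter the library without harming anyone. The principle behind this question is old. Adding a removable mask to give chosen positions prescribed values goes back to coding for defective memories \cite{KT}, and describing a linear broadcast by the alterations it ignores is standard in index coding \cite{DSC,BC}. What we add is the observation that this reduces the correctness of the small-buffer scheme to one identity and makes its rate evident.

\section{Problem Setting}
We use the model of \cite{MN} and write $[n]=\{1,\dots,n\}$. The library consists of $N$ independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$. In a scheme with cache size $M$ and rate $R$, user $k\in[K]$ first stores a function $Z_k$ of the library that takes at most $2^{MF}$ values. A demand $d=(d_1,\dots,d_K)\in[N]^K$ is then made known to the server and the users.\footnote{Announcing $d$ would cost a number of bits independent of $F$, so this convention does not affect the achievable rates.} The server broadcasts a function $X_d$ of the library that takes at most $2^{RF}$ values, and user $k$ estimates $W_{d_k}$ from $(d,X_d,Z_k)$. The error probability is the maximum over $d$ of the probability that some estimate is wrong.

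A pair $(M,R)$ is \emph{achievable} if, for every $\varepsilon>0$ and all large $F$, some scheme has cache size $M$, rate $R+\varepsilon$ and error probability at most $\varepsilon$. The least such $R$ is the optimal peak rate $R^\star(M)$. Addition of bit strings is bitwise XOR, written $\oplus$.

\section{Main Results}
Both results are due to \cite{CFL}. The first contains Theorems 1 and 2 of that paper, and the second contains its Theorems 3 and 4.

\begin{thm}\label{thm:ach}
Let $K\ge N\ge1$ and $0\le M\le 1/K$. For every file length $F$, there is a zero-error scheme with cache size $M$ that broadcasts at most $N(F-\lfloor MF\rfloor)$ bits for every demand. In particular, $(M,N(1-M))$ is achievable.
\end{thm}

\begin{thm}\label{thm:opt}
Let $K\ge N\ge1$ and $0\le M\le 1/K$. Then $R^\star(M)=N(1-M)$, and this equals the cut-set bound of \cite{MN},
\begin{equation}\label{eq:cut}
\max_{s\in[N]}\Big(s-\frac{sM}{\lfloor N/s\rfloor}\Big).
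\end{equation}
\end{thm}

The simplification concerns Theorem~\ref{thm:ach}. For a demand in which each file $n$ has $k_n\ge1$ requesters, the arguments in \cite{CFL} and \cite{GV} take the following steps (we count with $K$ pieces per file).
\begin{enumerate}
\item Send uncoded pieces, and check that each user obtains the piece in its own cache and the pieces it needs from the caches of users with other requests.
\item Send sums of pieces within each group of users with a common request, and check that they supply the rest. This takes a recursion along a chain in \cite{CFL}, and separate decoding rules for a group leader and the other members in \cite{GV}.
\item Add the costs $K(N-1)$ and $\sum_n(k_n-1)$ of the two stages.
\item Pass from $M=1/K$ to smaller $M$ by memory sharing.
\end{enumerate}
These steps are elementary, but they can be avoided. Identity \eqref{eq:key} below replaces the first two and is the same for every user. The cost is simply the library less $N$ blocks, so the group sizes never appear. The blocks need not fill the files, so all $M\le1/K$ are treated at once.

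At $M=1/K$, with $K$ dividing $F$, the blocks that we end up sending are those of the $K$-piece scheme in \cite{GV,RR}. The lower bound in Theorem~\ref{thm:opt} is the $N$-user cut of \cite{MN}; we include it, as a standard counting argument, so that nothing has to be quoted.

\section{Examples}
The proofs do not depend on this section.

{\bf Example 1.} Take three files $A,B,C$, five users, $M=1/5$ and the requests $(A,B,C,A,B)$, as in \cite[Example~4]{CFL}. Write the library as a $3\times5$ array of blocks, one row per file, and let user $k$ store the sum of column $k$. For arbitrary blocks $a,b,c$, suppose the users are shown
\[
\begin{pmatrix}
A_1\oplus a & A_2 & A_3 & A_4\oplus a & A_5\\
B_1 & B_2\oplus b & B_3 & B_4 & B_5\oplus b\\
C_1 & C_2 & C_3\oplus c & C_4 & C_5
\end{pmatrix}.
\]
The column sums differ from the five caches by $a,b,c,a,b$. Each user thus learns the mask on the row it wants and can remove it. The choice $(a,b,c)=(A_1,B_2,C_3)$ makes three entries zero. The other twelve are sent, and the rate is $12/5$.

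{\bf Example 2.} Take $N=2$, $K=3$, $F=4$ and $M=1/4<1/K$, with files $A=1011$ and $B=1000$. The three users store the first three bits of $A\oplus B$, namely $0,0,1$. For the requests $(A,B,A)$, the server may flip bits $1$ and $3$ of $A$ together, and it may flip bit $2$ of $B$. It uses this freedom to make bit $1$ of $A$ and bit $2$ of $B$ zero, obtaining $\underline{0}001$ and $1\underline{0}00$, and sends the six bits that are not underlined. The first three parities are now $1,0,0$. Users $1$ and $3$ see a mismatch with their caches and undo the flip in $A$. User $2$ sees none and accepts $B$ as it is. The rate is $6/4=N(1-M)$.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:ach}}
Let $m=\lfloor MF\rfloor$, so that $Nm\le Km\le F$. Fix $K$ disjoint $m$-bit blocks $W_{n,1},\dots,W_{n,K}$ in each file $W_n$. User $k$ stores
\[
Z_k=W_{1,k}\oplus\cdots\oplus W_{N,k}.
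\]
If some file is not requested, the server sends the other files, which takes $NF-F\le NF-Nm$ bits. So assume that every file is requested.

Given any masks $T_1,\dots,T_N\in\{0,1\}^m$, form a copy $V$ of the whole library in which, for each $k$, the mask $T_{d_k}$ has been added to block $k$ of file $d_k$. Exactly one term of the sum $Z_k$ is masked, so
\begin{equation}\label{eq:key}
Z_k\oplus V_{1,k}\oplus\cdots\oplus V_{N,k}=T_{d_k}.
\end{equation}
This is the only mask used in file $d_k$, and $d$ tells where it was added. Hence user $k$ recovers $W_{d_k}$ from $V$ and $Z_k$, whatever the masks are.

Now choose $T_n=W_{n,u_n}$, where $u_n$ is the first user requesting file $n$. Then everyone knows that the $N$ blocks $V_{n,u_n}$ are zero, and the server conveys $V$ by sending its other $NF-Nm$ bits. The rate $N(1-m/F)$ tends to $N(1-M)$ as $F\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}}
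Let $(M,R)$ be achievable and $0<\varepsilon<1$. Since $K\ge N$, there is a demand $d$ with $d_n=n$ for all $n\in[N]$. When no error occurs, the first $N$ users together output the library. Their outputs are determined by $(X_d,Z_1,\dots,Z_N)$, which takes at most $2^{(R+\varepsilon+NM)F}$ values. Counting the libraries on which no error occurs gives
\[
(1-\varepsilon)\,2^{NF}\le 2^{(R+\varepsilon+NM)F}
\]
for all large $F$. Letting $F\to\infty$ and then $\varepsilon\to0$, we get $R\ge N(1-M)$. With Theorem~\ref{thm:ach}, this shows that $R^\star(M)=N(1-M)$.

Finally, the term $s=N$ in \eqref{eq:cut} is $N(1-M)$, and every other term is at most $N-1\le N(1-M)$. \hfill$\blacksquare$

\section{Conclusion}
We have reproved that the optimal peak rate is $N(1-M)$ when $K\ge N$ and $M\le1/K$. A cached parity lets its owner remove one unknown mask of $\lfloor MF\rfloor$ bits, and the server's freedom to choose one such mask per file accounts for the whole saving of $NM$.

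\end{document}
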